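# Bounded perturbations of strictly convex quadratic functions: from segments to convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a function on a convex body $D\subset\mathbb R^n$ is, on each segment of $D$, within $s$ of some convex quadratic function. Let $W(D)s$ be the best resulting bound for its distance to a single convex quadratic function on $D$. The same constant governs strictly convex quadratic functions with a prescribed lower bound on the eigenvalues. We prove that $c\log(n+1)\le W(D)\le Cn$ for every $D$. Ellipsoids attain the lower order, and certain polytopes with at most $3n$ vertices attain the upper order. Hence the largest convexity-preserving quadratic Whitney constant in dimension $n$ has order $n$, and two questions of Kaire and Prymak have negative answers. The lower bound also shows that, for each fixed $m\ge3$, the smallest $m$-th Whitney constant of an $n$-dimensional convex body has order $\log n$. It rests on a Dvoretzky-type theorem with polynomial dimension for almost affine maps.

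**Keywords** Quadratic function · Bounded perturbation · Rough convexity · Whitney constant · Convexity-preserving approximation · Dvoretzky theorem

**AMS Subject Classification** 41A10 · 41A29 · 46B07 · 52A41 · 90C26

## 1 Introduction

In what follows, $D\subset\mathbb R^n$ is a convex body, that is, a compact convex set with interior points. The Euclidean norm is $|\cdot|$ and its closed unit ball is $B^n$. A quadratic function is a polynomial of degree at most two. The letters $c,C$ denote positive absolute constants which may change from line to line. "Large $n$" means that $n$ exceeds an absolute constant.

Phu and Pho (2010) studied the minimization of

$$\tilde f=f+p,\qquad f(x)=x^TAx+b^Tx+\text{const},\qquad \sup_D|p|\le s, \tag{1.1}$$

where the symmetric matrix $A$ has smallest eigenvalue $\lambda_{\min}>0$ and $p$ has no regularity. They showed that the length

$$\gamma^*=2\sqrt{2s/\lambda_{\min}} \tag{1.2}$$

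controls the problem. For example, a point which is optimal within distance $\gamma^*$ is globally optimal, and every global minimizer lies within $\gamma^*/2$ of the minimizer of $f$.

That theory starts from a given decomposition (1.1). In one of its main scenarios, however, only the true cost $\tilde f$ is given, and $f$ is a substitute chosen by the modeler. Which functions have a good substitute? A necessary condition for (1.1) with $\lambda_{\min}\ge\lambda$ is the following.

**(S)** *On each segment of $D$, the function $\tilde f$ is within $s$ of a quadratic polynomial in the arc length whose leading coefficient is at least $\lambda$.*

The polynomial may depend on the segment. We determine how far (S) is from being sufficient, both on the best and on the worst domains.

For an arbitrary $g:D\to\mathbb R$, let $E(g,D)$ be its uniform distance to the quadratic functions and $E^+(g,D)$ its uniform distance to the convex ones. Put

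$$\sigma(g)=\sup_{a,b\in D}E(g,[a,b]),\qquad \sigma^+(g)=\sup_{a,b\in D}E^+(g,[a,b]),$$

$$W(D)=\sup\{E^+(g,D)\mid \sigma^+(g)\le1\}.$$

Condition (S) says that $\sigma^+(\tilde f-\lambda|\cdot|^2)\le s$. Thus the affine invariant $W(D)$ is the factor by which $s$ must grow when we pass from (S) to (1.1) with $\lambda_{\min}\ge\lambda$. Our main result is

$$c\log(n+1)\le W(D)\le Cn\qquad\text{for every convex body }D\subset\mathbb R^n, \tag{1.3}$$

where neither order can be improved.

The closest earlier work belongs to approximation theory. The Whitney constant $w_m(D)$ is the supremum of the distances to the polynomials of degree less than $m$, taken over continuous functions whose $m$-th differences along lines in $D$ are bounded by 1. For continuous $g$, the supremum of the third differences is equivalent to $\sigma(g)$ up to absolute factors (Whitney 1957).

Brudnyi and Kalton (2000) proved that $w_3(B^n)$ has order $\log n$. For the unit ball of an $n$-dimensional normed space $X$, they obtained the lower bound $c\,C_2(X^*)^{-8}\log(n+1)$, where $C_2$ is the cotype 2 constant. This bound degenerates when $C_2(X^*)$ is large. They also conjectured that $w_3$ is infinite for every infinite-dimensional ball, and proved it for spaces with uniformly complemented copies of $\ell_p^n$. By OpenAI (2026), that case includes all infinite-dimensional spaces with the approximation property. This statement carries no rate in the dimension. We prove its sharp finite-dimensional counterpart for all convex bodies, symmetric or not.

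Kaire and Prymak (2023) introduced the convexity-preserving Whitney constant, in which both the function and the quadratic approximant are convex. As they observed,

$$\sigma^+(g)=\sigma(g)\qquad\text{for convex }g. \tag{1.4}$$

Indeed, a concave approximant on a segment can be replaced by its chord. They bounded their constant by $Cn^{3/2}\log(n+1)$ for symmetric $D$ and by $2n^2w_3(D)$ in general. They asked whether $E^+(g,D)=E(g,D)$ for all continuous convex $g$, or at least $E^+(g,D)\le CE(g,D)$.

In Section 2 we show that, for large $n$, every convex body can be mapped between two comparable Euclidean balls of dimension $\lfloor n^{1/200}\rfloor$ by a map which is affine up to $O(1/\log n)$ on each segment (Theorem 2.2). Affine maps reach only dimension $O(\log n)$ in general.

Section 3 derives the lower bound in (1.3). It remains valid for approximation by arbitrary polynomials of degree up to $n^{1/500}$ (Theorem 3.2). This gives the order of $\inf_Dw_m(D)$ for each fixed $m\ge3$.

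Section 4 proves the upper bound in the stronger form $W(D)\le Cd^2\log(2n/d^2)$, where $d$ is the Banach–Mazur distance from $D-D$ to $B^n$ (Theorem 4.4).

Section 5 constructs polytopes which attain the order $n$ (Theorem 5.2). They answer both questions of Kaire and Prymak in the negative.

## 2 Almost affine images of a convex body

Let $\xi=(\xi_j)$ and $\xi'$ be independent standard Gaussian vectors. Besides the Sudakov–Fernique and Gaussian Poincaré inequalities, we use two known facts.

First, the operator $\mathcal O_\rho\varphi(\xi)=\mathbb E_{\xi'}\varphi(\rho\xi+\sqrt{1-\rho^2}\,\xi')$ multiplies the Hermite component of degree $j$ by $\rho^j$. For $\rho=3^{-1/2}$ it satisfies $\|\mathcal O_\rho\varphi\|_{L^4}\le\|\varphi\|_{L^2}$ (Nelson 1973).

Second, if $V\subset rB^N$ and $G$ is a $k\times N$ matrix with independent standard Gaussian entries, then

$$\mathbb E\sup_{|u|=1}\Big|\sup_{z\in V}u^TGz-\mathbb E\sup_{z\in V}\xi^Tz\Big|\le Cr\sqrt k. \tag{2.1}$$

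This is the two-sided Chevet inequality (Vershynin 2018, Section 11.2).

We begin by finding coordinates in which the points with small entries carry a fixed share of the Gaussian width, even when this width is computed with absolute values. The random selection in the first step follows an idea from the proof by Talagrand (1995) of a theorem of Alon and Milman (1983).

**Proposition 2.1** *Let $n$ be large and $\theta=n^{-1/100}$. After an affine change of variables, $0\in D$, and there are $I\subset\{1,\dots,n\}$ and $\Omega\ge1/6$ such that*

$$\mathbb E\max_{x\in D}\sum_{j\in I}|\xi_jx_j|\le\Omega,\qquad \mathbb E\max_{x\in D'}\sum_{j\in I}\xi_jx_j\ge c_0\Omega. \tag{2.2}$$

*Here $D'=\{x\in D\mid |x_j|\le\theta^2\text{ for }j\in I\}$, and $c_0>0$ is absolute.*

*Proof* Put $K=D-D$. Apply the Dvoretzky–Rogers lemma (Milman and Schechtman 1986) to the polar of $K$. It gives coordinates in which $K\subset B^n$ and $\max_Kx_j\ge1/4$ for $j\le n/2$. In particular, the variances of the coordinates of any $D$-valued random vector have sum at most 1.

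For $J\subset\{1,\dots,\lfloor n/2\rfloor\}$, define

$$\omega(J)=\mathbb E\max_{x\in D}\sum_{j\in J}\xi_jx_j,\qquad \Omega(J)=\mathbb E\max_{x\in K}\sum_{j\in J}|\xi_jx_j|.$$

Both quantities increase with $J$ and are invariant under translations of $D$. Replacing $D$ by $K$ doubles $\omega(J)$, so $\omega(J)\le\Omega(J)$. For nonempty $J$ we have $1/6\le\Omega(J)\le|J|^{1/2}$.

Choose a nonempty $I_0$ which minimizes $\Omega(J)/|J|^{3/4}$, and set $\Omega=\Omega(I_0)$. Comparison with the full index set gives $|I_0|\ge cn^{1/3}$.

*Step 1.* We claim that, for an absolute $\delta>0$,

$$\omega(J)\ge2\delta\Omega\qquad\text{whenever }J\subset I_0,\ |J|\ge|I_0|/2. \tag{2.3}$$

Fix $\delta\in(0,1)$ with $\frac12(\delta/4)^{3/4}\ge5\delta$. Let $\delta_j,\delta_j'$ be independent Bernoulli variables of mean $\delta$, and let $J_\delta=\{j\in J\mid\delta_j=1\}$. For large $n$, we have $|J_\delta|\ge\delta|I_0|/4$ with probability at least $1/2$. The choice of $I_0$ then yields $\mathbb E\,\Omega(J_\delta)\ge5\delta\Omega$.

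On the other hand, Jensen's inequality gives

$$\mathbb E\,\Omega(J_\delta)\le\delta\Omega+\mathbb E\max_{x\in K}\sum_{j\in J}(\delta_j-\delta_j')|\xi_j|\,|x_j|.$$

Condition on $J'=\{j\in J\mid\delta_j\ne\delta_j'\}$. The coefficients $(\delta_j-\delta_j')|\xi_j|$, $j\in J'$, are then independent standard Gaussians. Since $t\mapsto|t|$ is a contraction, the Sudakov–Fernique inequality bounds the conditional expectation by $2\omega(J')\le2\omega(J)$. This proves (2.3).

*Step 2.* Put $l=\lfloor(|I_0|/2)^{1/2}\rfloor\ge cn^{1/6}$. We find $I\subset I_0$ and a $D$-valued measurable function $x(\xi)$ with

$$\sum_{j\in I}\mathbb E\,\xi_jx_j(\xi)\ge\delta\Omega,\qquad \operatorname{Var}x_j\le1/l\quad(j\in I). \tag{2.4}$$

Let $x^J$ be a measurable maximizer in the definition of $\omega(J)$, depending only on $(\xi_j)_{j\in J}$. Call $H\subset I_0$ heavy if $|H|\le l$ and $\omega(H)\ge\delta\Omega$.

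Suppose there are $l$ disjoint heavy sets. Take $I=I_0$ and let $x$ be the average of the corresponding vectors $x^H$. Each $x^H$ satisfies the first inequality in (2.4), and hence so does $x$. These vectors are independent, which gives the second inequality.

Otherwise, remove a maximal disjoint family of heavy sets from $I_0$. The remaining set $J$ has no heavy subset, and $|J|\ge|I_0|/2$. Take $x=x^J$ and $H=\{j\in J\mid\operatorname{Var}x_j>1/l\}$. Since $|H|\le l$, we have $\sum_{j\in H}\mathbb E\,\xi_jx_j\le\omega(H)<\delta\Omega$. By (2.3), the set $I=J\setminus H$ satisfies (2.4).

*Step 3.* Translate $D$ so that $\mathbb Ex=0$. Then $0\in D\subset K$, which gives the first part of (2.2). Let $y=\mathcal O_\rho x$ with $\rho=3^{-1/2}$. By convexity, $y$ takes values in $D$. Moreover,

$$\mathbb E\sum_{j\in I}\xi_jy_j\ge\rho\delta\Omega,\qquad \mathbb E\sum_{j\in I}y_j^4\le\sum_{j\in I}(\operatorname{Var}x_j)^2\le\frac1l.$$

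Hence $\mathbb P(y\notin D')\le\theta^{-8}/l$, which tends to zero as $n\to\infty$.

The function $\max_{z\in D}\sum_{j\in I}\xi_jz_j$ is nonnegative and 1-Lipschitz in $\xi$. Its $L^2$ norm is therefore at most $\Omega+1\le7\Omega$. Use the point $y$ when $y\in D'$, and the point $0$ otherwise. By the Cauchy–Schwarz inequality,

$$\mathbb E\max_{z\in D'}\sum_{j\in I}\xi_jz_j\ge\rho\delta\Omega-7\Omega(\theta^{-8}/l)^{1/2}\ge\delta\Omega/2$$

for large $n$. □

We now cut off the large coordinates gradually, over a logarithmic range of scales, and project what remains.

**Theorem 2.2** *There is an absolute $r_0>0$ with the following property. For large $n$, for $k=\lfloor n^{1/200}\rfloor$ and for every convex body $D\subset\mathbb R^n$, there is a continuous map $U:D\to\mathbb R^k$ such that $r_0B^k\subset U(D)\subset B^k$ and*

$$\big|U((1-t)a+tb)-(1-t)U(a)-tU(b)\big|\le\frac{400}{\log n} \tag{2.5}$$

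*for all $a,b\in D$ and $t\in[0,1]$.*

*Proof* Use the coordinates of Proposition 2.1. Let $T$ be the set of all $z\in\mathbb R^I$ for which some $x\in D$ satisfies $|z_j|\le\min\{\theta,|x_j|\}$ for every $j\in I$. Let $T'\subset T$ be the coordinate projection of $D'$. It is compact and convex.

By (2.2), $\sum_{j\in I}|x_j|\le2\Omega$ on $D$. Thus $|z|^2\le2\theta\Omega\le12\theta\Omega^2$ on $T$. Since $\theta k\to0$, the right side of (2.1) is $o(\Omega)$ for both $T$ and $T'$. Together with (2.2), this gives a matrix $G$ with

$$GT\subset2\Omega B^k,\qquad GT'\supset\tfrac12c_0\Omega B^k.$$

Put $\Lambda=\log(1/\theta)$. Let $\chi(t)$ equal $1$ on $[0,\theta^2]$, $\Lambda^{-1}\log(\theta/t)$ on $[\theta^2,\theta]$, and $0$ for $t\ge\theta$. Define

$$U(x)=\frac1{2\Omega}\,G\big(x_j\chi(|x_j|)\big)_{j\in I}.$$

Then $U(D)\subset B^k$ and $U(D')=(2\Omega)^{-1}GT'\supset(c_0/4)B^k$.

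For $0\le t\le\mu$ we have

$$0\le t\big(\chi(t)-\chi(\mu)\big)\le\Lambda^{-1}\min\{\mu,\theta\}.$$

Indeed, the middle expression vanishes for $t\ge\theta$, and otherwise it is at most $\Lambda^{-1}t\log(\min\{\mu,\theta\}/t)$.

Fix $a,b\in D$ and put $\mu_j=\max\{|a_j|,|b_j|\}$. For $x\in[a,b]$, the vector $\big(x_j\chi(|x_j|)-x_j\chi(\mu_j)\big)_{j\in I}$ belongs to $\Lambda^{-1}(T+T)$. To see this, split its coordinates according to whether $|a_j|\ge|b_j|$. So $U$ is within $2/\Lambda$ of a linear map on $[a,b]$. This implies (2.5), because $4/\Lambda=400/\log n$. □

The order in (2.5) is optimal for a simplex. By repeated halving of convex combinations, a map with error $o(1/\log n)$ is within $o(1)$ of its affine interpolant at the vertices. The convex hull of $n+1$ points of $B^k$ would then contain $(r_0/2)B^k$, which forces $k=O(\log n)$.

## 3 Logarithmic loss on every domain

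The next function is modeled on the logarithmic examples of Ribe (1979) and of Kalton and Peck (1979). We replace their coordinate basis by a very large, almost orthogonal system with free signs.

**Proposition 3.1** *Let $0<\tau<1$, and let $u_1,\dots,u_M\in\mathbb R^k$ be unit vectors with $|u_i^Tu_j|\le\tau^2/4$ for $i\ne j$. For arbitrary signs $\varepsilon_i$, put*

$$F(y)=\sum_{i=1}^M\varepsilon_i\psi(u_i^Ty),\qquad \psi(t)=t^2\log\max\{1,|t|/\tau\}.$$

*Then, on $B^k$, we have $\sigma(F)\le4$, and $F$ is Lipschitz with constant $3+6\log(1/\tau)$.*

*Proof* If $|J|\le4/\tau^2$, the Gram matrix of $(u_i)_{i\in J}$ has norm at most 2. Therefore

$$\sum_{i\in J}(u_i^Ty)^2\le2|y|^2\qquad(y\in\mathbb R^k). \tag{3.1}$$

For $y\in B^k$, the set $J(y)=\{i\mid|u_i^Ty|>\tau\}$ has fewer than $2/\tau^2$ elements. Otherwise a subset of size $\lceil2/\tau^2\rceil$ would violate (3.1).

Fix $y,z\in B^k$. Only the indices in $J=J(y)\cup J(z)$ contribute to $F$ on $[y,z]$. For $i\in J$, put $\mu_i=\max\{|u_i^Ty|,|u_i^Tz|\}\in(\tau,1]$. Then $\sum_{i\in J}\mu_i^2\le4$ by (3.1). For $|t|\le\mu_i$,

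$$0\le t^2\log(\mu_i/\tau)-\psi(t)\le t^2\log(\mu_i/|t|)\le\mu_i^2.$$

Hence $F$ is within 4 of the quadratic function $v\mapsto\sum_{i\in J}\varepsilon_i\log(\mu_i/\tau)(u_i^Tv)^2$ on $[y,z]$.

On $[-\mu_i,\mu_i]$, the function $\psi$ has Lipschitz constant at most $(1+2\log(1/\tau))\mu_i$. The Cauchy–Schwarz inequality and (3.1) give

$$|F(y)-F(z)|\le2\sqrt2\,(1+2\log(1/\tau))\,|y-z|.\qquad\square$$

**Theorem 3.2** *For large $n$ and every convex body $D\subset\mathbb R^n$, there is a continuous convex function $g$ on $D$ such that $\sigma^+(g)\le1$ and*

$$\max_D|g-P|\ge c\log n$$

*for every polynomial $P$ of degree at most $n^{1/500}$.*

*Proof* Take $k$ and $U$ from Theorem 2.2. Put $\tau=k^{-1/8}$ and $M=\lfloor e^{\sqrt k/64}\rfloor$. For independent uniform vectors in $\{\pm k^{-1/2}\}^k$, Hoeffding's inequality gives

$$\mathbb P(|u_i^Tu_j|>\tau^2/4)\le2e^{-\sqrt k/32}.$$

A union bound therefore provides $M$ vectors as in Proposition 3.1. Choose $x_i\in D$ with $U(x_i)=r_0u_i$.

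The polynomials under consideration form a space of dimension at most $(n+1)^{n^{1/500}}$, which is less than $M$ for large $n$. So there are numbers $\alpha_i$ with $\sum|\alpha_i|=1$ and $\sum\alpha_iP(x_i)=0$ for all such $P$. Choose signs with $\varepsilon_i\alpha_i=|\alpha_i|$, and let $g_0=F\circ U$. Only the $i$-th term of $F$ is nonzero at $r_0u_i$. Thus

$$\max_D|g_0-P|\ge\sum_i\alpha_i(g_0-P)(x_i)=r_0^2\log(r_0/\tau)\ge c\log n.$$

By (2.5) and Proposition 3.1,

$$\big|g_0((1-t)a+tb)-F((1-t)U(a)+tU(b))\big|\le\frac{400\,(3+6\log(1/\tau))}{\log n}\le C.$$

Since $\sigma(F)\le4$, it follows that $\sigma(g_0)\le C$.

Finally, approximate $g_0$ within 1 by a polynomial of unrestricted degree, and add a multiple of $|x|^2$ large enough to make it convex on $D$. This is the device used by Kaire and Prymak (2023, Theorem 1.4). For $n^{1/500}\ge2$, it changes both $\sigma$ and the distance in question by at most 1. Divide by an absolute constant and apply (1.4). □

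Since $W(D)\ge1$ always holds, the lower bound in (1.3) follows for all $n$.

**Corollary 3.3** *For each fixed $m\ge3$, the infimum of $w_m(D)$ over all convex bodies $D\subset\mathbb R^n$ has order $\log n$ as $n\to\infty$.*

*Proof* The $m$-th differences of the function in Theorem 3.2 are bounded by $2^m$. Hence $w_m(D)\ge c2^{-m}\log n$ when $n$ is large and $n^{1/500}\ge m$. For the cross-polytope, $w_m$ has order $\log n$ (Brudnyi and Kalton 2000). □

## 4 Convex quadratic substitutes

In this section we assume $0\in D$ and write $\|\cdot\|$ for the norm with unit ball $D-D$. After a linear change of variables,

$$\|x\|\le|x|\le d\|x\|, \tag{4.1}$$

where $d$ is the Banach–Mazur distance from $D-D$ to $B^n$. John's theorem gives $d\le\sqrt n$. A map $L$ is called homogeneous if $L(tx)=tL(x)$ for all real $t$.

The first statement is a form of the Whitney inequality of Brudnyi (1970). We include a proof because our functions need not be continuous.

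**Proposition 4.1** *If $V$ is a compact convex set of dimension $k$ and $\sigma(g)\le1$ on $V$, then $E(g,V)\le C_k$, where $C_k$ depends only on $k$.*

*Proof* First let $V=[-1,1]^k$. Let $\Pi_i$ denote quadratic interpolation in the $i$-th variable at $-1,0,1$. Its norm is at most 2, so $|g-\Pi_ig|\le3$. By telescoping, $h=\Pi_1\cdots\Pi_kg$ is within $3\cdot2^k$ of $g$. The polynomial $h$ has degree at most two in each variable. On the finite-dimensional space of such polynomials, $\sigma$ and $E(\cdot,V)$ are seminorms with the same kernel, so they are equivalent. This proves the claim for the cube.

In general, John's theorem gives affine coordinates with $[-1,1]^k\subset V\subset R_k[-1,1]^k$, where $R_k$ depends only on $k$. Let the quadratic function $f$ approximate $g$ on the inner cube. On each segment $[0,x]\subset V$, the function $g-f$ is within 1 of a quadratic polynomial. This polynomial is bounded in terms of $k$ on $[0,x/R_k]$, and hence on $[0,x]$. □

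**Proposition 4.2** *If $\sigma^+(g)\le1$, there is a symmetric function $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R$, homogeneous in each variable, with the following properties.*

(a) *$q(x):=Q(x,x)\ge0$ for all $x$.*

(b) *$|Q(x+x',y)-Q(x,y)-Q(x',y)|\le C(\|x\|+\|x'\|)\|y\|$ for all $x,x',y$.*

(c) *On $D$, the function $g-q$ is within $C\log(n+1)$ of an affine function.*

*Proof* On each line through the origin, choose $h$ with $\|h\|=1$ and a chord $[a,a+h]\subset D$. Choose a convex quadratic polynomial within 1 of $t\mapsto g(a+th)$ on $[0,1]$. If $\alpha\ge0$ is its coefficient of $t^2$, set $q(th)=\alpha t^2$ for all real $t$.

Consider at most six vectors $h_i$ and at most three points of $D$. Apply Proposition 4.1 to the convex hull of these points and of the chords chosen for the directions $h_i$. We get a quadratic function $f(x)=x^TAx+\ell(x)$, with $A$ symmetric and $\ell$ affine, which is within $C$ of $g$ on this hull. Comparing the coefficients of $t^2$ on each chord gives

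$$|q(h_i)-h_i^TAh_i|\le C\|h_i\|^2. \tag{4.2}$$

For nonzero $x,y$, write $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$, and define

$$Q(x,y)=\tfrac14\|x\|\,\|y\|\big(q(\hat x+\hat y)-q(\hat x-\hat y)\big).$$

Set $Q=0$ if either argument vanishes. Then $Q(x,x)=q(x)$. For any three pairs $(x,y)$, (4.2) gives one matrix $A$ with $|Q(x,y)-x^TAy|\le C\|x\|\|y\|$ for all three. This proves (b).

Put $r=g-q$. Given three points of $D$, use them also as the vectors $h_i$. Then (4.2) shows that $r$ is within $C$ of an affine function at these points. Therefore

$$|r((1-t)x+ty)-(1-t)r(x)-tr(y)|\le C\qquad(x,y\in D,\ t\in[0,1]).$$

By repeated halving, the corresponding error for convex combinations of $n+2$ points is at most $\eta=C\lceil\log_2(n+2)\rceil$. By Carathéodory's theorem, the convex envelope $r_-$ and the concave envelope $r_+$ of $r$ satisfy $r_+-\eta\le r\le r_-+\eta$. An affine function which separates $r_+-\eta$ from $r_-+\eta$ is within $\eta$ of $r$. □

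The next proposition is the step which avoids a logarithmic factor in the bound $W(D)\le Cn$. Its dyadic splitting goes back to Enflo, Lindenstrauss and Pisier (1975).

We combine it with the sparsification theorem of Batson, Spielman and Srivastava (2012): if $V=\sum\nu_iv_iv_i^T$ is a finite sum with $v_i\in\mathbb R^N$ and $\nu_i>0$, then there are $t_i\ge0$, at most $4N$ of them nonzero, with $V\preceq\sum t_iv_iv_i^T\preceq9V$. Here $\preceq$ is the positive semidefinite order. Below, $L^2$ norms of random vectors refer to $|\cdot|$.

**Proposition 4.3** *Let $L:\mathbb R^n\to\mathbb R^n$ be Borel and homogeneous, with*

$$|L(x+y)-L(x)-L(y)|\le\|x\|+\|y\|. \tag{4.3}$$

*Let $\nu$ be a finitely supported probability measure on $D$, and let $S=\int xx^Td\nu$. Then there is a matrix $A$ such that $R(x)=L(x)-Ax$ has the following properties.*

(a) *$\|R(Z)\|_{L^2}\le5d$ for every centered Gaussian vector $Z$ with covariance $\preceq S$.*

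(b) *$\big(\int|R|^2d\nu\big)^{1/2}\le Cd\log(2n/d^2)$.*

*Proof* Expansion in a basis and (4.3) show that $L$ has linear growth, so all expectations below are finite. Put $X=S^{1/2}\xi$ and $X'=S^{1/2}\xi'$. By (4.1), $\mathbb E\|X\|^2\le\operatorname{tr}S\le d^2$. Choose $A$ to minimize $\mathbb E|L(X)-AX|^2$. Then $R$ is homogeneous and satisfies (4.3).

(a) The function $\Phi(\xi)=R(S^{1/2}\xi)$ is odd and orthogonal to all linear functions. Its Hermite expansion therefore starts in degree three. For $\rho=2^{-1/2}$, this gives $\|\sqrt2\,\mathcal O_\rho\Phi\|_{L^2}\le\frac12\|\Phi\|_{L^2}$. Moreover,

$$\sqrt2\,\mathcal O_\rho\Phi-\Phi=\mathbb E\big[R(X+X')-R(X)-R(X')\,\big|\,\xi\big],$$

and the right side has $L^2$ norm at most $2d$. Hence $\|R(X)\|_{L^2}\le4d$.

Given $Z$, take an independent centered Gaussian vector $Z'$ such that $Z+Z'$ has covariance $S$. Both $Z+Z'$ and $Z-Z'$ have the law of $X$. Applying (4.3) to their sum gives $2\|R(Z)\|_{L^2}\le4d+4d+2d$.

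(b) Apply the sparsification theorem to the vectors $(x,1,|R(x)|)\in\mathbb R^{n+2}$ with the weights of $\nu$. Reading off the diagonal blocks, we obtain $x_1,\dots,x_M\in D$ and $t_i\ge0$ with

$$\sum t_ix_ix_i^T\preceq9S,\qquad \sum t_i\le9,\qquad \sum t_i|R(x_i)|^2\ge\int|R|^2d\nu. \tag{4.4}$$

After adding zero weights, we may assume that $M$ is a power of two and $M\le24n$.

For a dyadic block $J\subset\{1,\dots,M\}$, put $Z_J=\sum_{i\in J}\sqrt{t_i}\,\xi_ix_i$, with independent standard Gaussians $\xi_i$. The triangle inequality gives one bound for $\|Z_J\|$ and (4.1) gives another. Together they yield

$$\mathbb E\|Z_J\|^2\le\min\{|J|,d^2\}\sum_{i\in J}t_i.$$

If $J',J''$ are the halves of $J$, let $\Delta_J=R(Z_J)-R(Z_{J'})-R(Z_{J''})$. For blocks of equal size these vectors are independent, and they are centered because $R$ is odd. Thus

$$\Big\|\sum_{|J|=2^j}\Delta_J\Big\|_{L^2}^2\le18\min\{2^j,d^2\}.$$

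Summation over all levels gives

$$\sum_i\sqrt{t_i}\,\xi_iR(x_i)=R(Z_{\{1,\dots,M\}})-\sum_{|J|\ge2}\Delta_J.$$

By (a) and (4.4), the first term on the right has $L^2$ norm at most $15d$. Consequently,

$$\Big(\sum t_i|R(x_i)|^2\Big)^{1/2}\le15d+5\sum_{j=1}^{\log_2M}\min\{2^{j/2},d\}\le Cd\log(2n/d^2).$$

The last inequality in (4.4) completes the proof. □

We also need the following theorem of Kalton (1978). If $\varphi:\mathbb R^n\to\mathbb R$ is homogeneous and $|\varphi(y+y')-\varphi(y)-\varphi(y')|\le|y|+|y'|$, then some $v\in\mathbb R^n$ satisfies $|\varphi(y)-v^Ty|\le C|y|$ for all $y$, with $C$ independent of $n$.

**Theorem 4.4** *Let $D\subset\mathbb R^n$ be a convex body and $d$ the Banach–Mazur distance from $D-D$ to $B^n$. Then*

$$W(D)\le Cd^2\log(2n/d^2)\le Cn.$$

*In particular, $W(D)\le C\log(n+1)$ if $D$ is an ellipsoid.*

*Proof* Write $\kappa=d^2\log(2n/d^2)$. Since $1\le d^2\le n$, we have $c\max\{d^2,\log(n+1)\}\le\kappa\le n$. Let $\sigma^+(g)\le1$, and take $Q,q$ from Proposition 4.2. By part (c) of that proposition, it suffices to approximate $q$ on $D$ within $C\kappa$ by a positive semidefinite form.

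Apply Kalton's theorem to $Q(x,\cdot)$ for one $x$ on each line through the origin. We obtain a homogeneous map $L$ with

$$|Q(x,y)-L(x)^Ty|\le C\|x\|\,|y|. \tag{4.5}$$

By Proposition 4.2(b), $L$ satisfies (4.3) up to an absolute factor.

We may take $L$ Borel. Indeed, $|L(x)|\le M\|x\|$ for some $M\ge1$. Hence $|L(x)-L(x')|\le C$ whenever $\|x\|=\|x'\|=1$ and $\|x-x'\|\le1/M$. Fix a finite $1/M$-net of the unit sphere of $\|\cdot\|$, and a Borel set which contains one point of each antipodal pair of this sphere. On that set, replace $L(x)$ by the value of $L$ at the first net point within distance $1/M$. Extend homogeneously. Only the absolute constants change.

Let $V\subset D$ be finite. By the Hahn–Banach theorem, the uniform distance on $V$ from $q$ to the cone of positive semidefinite forms equals the maximum of $\int q\,d\mu$ over signed measures $\mu$ on $V$ such that

$$|\mu|(V)\le1,\qquad T:=-\int xx^Td\mu\succeq0.$$

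Fix such a $\mu$. By scaling, assume that $\nu=|\mu|$ is a probability measure. Then $T\preceq S=\int xx^Td\nu$. Apply Proposition 4.3 to an absolute multiple of $L$, and let $A$ and $R(x)=L(x)-Ax$ be the resulting objects for $L$. By (4.5) and (4.1),

$$|q(x)-x^TAx|\le C|x|^2+|R(x)|\,|x|\qquad(x\in\mathbb R^n). \tag{4.6}$$

Since $|x|\le d$ on $D$, Proposition 4.3(b) gives

$$\int q\,d\mu\le-\operatorname{tr}(AT)+C\kappa.$$

Now let $Z$ be a centered Gaussian vector with covariance $T$, so that $\mathbb E|Z|^2\le d^2$. Because $q\ge0$, (4.6) and Proposition 4.3(a) yield

$$-\operatorname{tr}(AT)=-\mathbb E\,Z^TAZ\le C\,\mathbb E|Z|^2+\mathbb E\big(|R(Z)|\,|Z|\big)\le Cd^2.$$

Therefore $\int q\,d\mu\le C\kappa$.

After enlarging $C$, the set of matrices $A\succeq0$ with $|q(x)-x^TAx|\le C\kappa$ on $V$ is thus nonempty for every finite $V$. These sets are closed, and they are bounded once $V$ determines quadratic forms. By compactness they have a common element. □

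**Corollary 4.5** *Let $D\subset\mathbb R^n$ be a convex body.*

(a) *If $\tilde f$ satisfies (S) with $s,\lambda>0$, then $\tilde f=f+p$ with $f$ quadratic, $\lambda_{\min}\ge\lambda$ and $\sup_D|p|\le Cns$. For this decomposition, $\gamma^*\le C\sqrt{ns/\lambda}$.*

(b) *Every convex $g:D\to\mathbb R$ satisfies $E^+(g,D)\le Cn\,\sigma(g)\le Cn\,E(g,D)$.*

*Proof* For (a), apply Theorem 4.4 to $\tilde f-\lambda|\cdot|^2$, where $|\cdot|$ is the original Euclidean norm. For (b), use (1.4). □

## 5 Polytopes with linear loss

We now show that the factor $n$ is necessary. The obstruction is a positive semidefinite matrix which is cheap to write as a signed sum of matrices $xx^T$, $x\in D$, but expensive to write as a positive sum. For the cross-polytope, Bandeira, Mixon and Steinerberger (2024) found a gap of order $\sqrt n$ of this kind in a matrix factorization problem. To reach order $n$, we add a second family of vertices.

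Write $\|u\|_1=\sum|u_j|$. The first statement is a variant of the theorem of Kashin (1977), with the usual covering proof.

**Proposition 5.1** *There is an absolute $\varepsilon>0$ such that, for $n\ge4$ and $k=\lfloor n/2\rfloor$, some $k\times n$ matrix $Y$ with orthonormal rows satisfies*

$$\max\{\|u\|_1,\|Yu\|_1\}\ge\varepsilon\sqrt n\,|u|\qquad(u\in\mathbb R^n).$$

*Proof* For $N\le n$, the set $\{u\in\mathbb R^N\mid\|u\|_1\le\varepsilon\sqrt n\}$ is covered by at most $2^N\binom{n+N}{N}\le8^n$ Euclidean balls of radius $\varepsilon$. To see this, round each coordinate toward zero to a multiple of $\varepsilon/\sqrt n$. Take such coverings for $N=n$ and $N=k$. In the first covering, select a unit vector from each ball which meets the unit sphere.

If $Y$ fails the assertion, then $|Yu-z|\le3\varepsilon$ for some selected vector $u$ and some center $z$ of the second covering.

Let $Y$ consist of $k$ rows of a uniformly random orthogonal matrix. For a fixed unit vector $u$, the density of $Yu$ is at most

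$$\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}\le\Big(\frac n{2\pi}\Big)^{k/2}.$$

Also $\operatorname{vol}(B^k)\le(2\pi e/k)^{k/2}$ and $n\le3k$. For each pair $(u,z)$, the event $|Yu-z|\le3\varepsilon$ therefore has probability at most $(9\varepsilon)^k$. The total failure probability is at most $64^n(9\varepsilon)^k$, which is less than 1 if $9\varepsilon<64^{-3}$. □

**Theorem 5.2** *For every $n\ge4$ there is a symmetric polytope $D\subset B^n$, with at most $3n$ vertices, which has the following properties for $\lambda=\varepsilon^2n/2$.*

(a) *$W(D)\ge\lambda/3$.*

(b) *Some continuous convex $g$ satisfies $E(g,D)\le1$ and $E^+(g,D)\ge\lambda/6-1$.*

(c) *Some $\tilde f$ satisfies (S) with $s=1/2$ and this $\lambda$, while every decomposition of $\tilde f$ of the form (1.1), with any perturbation bound, has $\gamma^*>1$.*

*Proof* Take $Y$ from Proposition 5.1, with rows $y_1^T,\dots,y_k^T$. Let $e_i$ be the standard basis vectors, and put

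$$D=\operatorname{conv}\{\pm e_1,\dots,\pm e_n,\pm y_1,\dots,\pm y_k\},\qquad P=\sum_{i=1}^ne_ie_i^T-\sum_{j=1}^ky_jy_j^T.$$

Then $P$ is the orthogonal projection onto $\ker Y$, and $\operatorname{tr}P\ge n/2$.

Every $z\in D$ has the form $u+Y^Tv$ with $\|u\|_1+\|v\|_1\le1$. If $Yz=0$, then $v=-Yu$ and $z=Pu$. Proposition 5.1 then gives $|z|\le|u|\le1/(\varepsilon\sqrt n)$, that is, $\lambda|z|^2\le1/2$. By compactness, for sufficiently large $M$,

$$h(x):=M|Yx|^2-\lambda|x|^2\ge-1\qquad(x\in D). \tag{5.1}$$

Next, let $\varphi$ be a quadratic function with quadratic part $x^THx$. The identity $z^THz=\frac12(\varphi(z)+\varphi(-z))-\varphi(0)$, applied to the vectors $e_i$ and $y_j$, gives

$$\operatorname{tr}(HP)\le2(n+k)\max_D|\varphi|\le3n\max_D|\varphi|. \tag{5.2}$$

(a) A segment of $D$ has the form $\{a+tz\mid|t|\le1\}$ with $z\in D$. On it, $h$ equals $h(z)t^2$ plus an affine function of $t$. By (5.1), this is either convex or within $1/2$ of an affine function. Thus $\sigma^+(h)\le1/2$.

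If $f$ is a convex quadratic function and $\varphi=f-h$, then $\operatorname{tr}(HP)\ge\lambda n/2$. By (5.2), $E^+(h,D)\ge\lambda/6$.

(b) For a convex combination $x=\sum t_ix_i$ of points of $D$, (5.1) gives

$$\sum_it_ih(x_i)-h(x)=\tfrac12\sum_{i,j}t_it_jh(x_i-x_j)\ge-2.$$

So the convex envelope $h_-$ of $h$ on $D$ satisfies $h-2\le h_-\le h$. It is lower semicontinuous by compactness. It is upper semicontinuous because $D$ is a polytope (Rockafellar 1970, Theorem 10.2). The function $g=h_-+1$ is within 1 of $h$, and so it has the required properties.

(c) Take $\tilde f(x)=M|Yx|^2=h(x)+\lambda|x|^2$. Since $\sigma^+(h)\le1/2$, it satisfies (S). Let $f$ be quadratic with $\lambda_{\min}>0$ and $|f-\tilde f|\le s'$ on $D$. Applying (5.2) to $\varphi=f-\tilde f$ gives $s'\ge\lambda_{\min}/6$. By (1.2), $\gamma^*\ge2/\sqrt3>1$. □

Theorem 5.2(b) and Corollary 4.5(b) show that the worst ratio $E^+(g,D)/E(g,D)$ for convex $g$ in dimension $n$ has order exactly $n$. Since $\sigma(g)\le E(g,D)$, the same holds for the largest convexity-preserving quadratic Whitney constant. Theorem 5.2(c) shows that the bound for $\gamma^*$ in Corollary 4.5(a) has the correct order, even if the substitute may have any positive smallest eigenvalue.

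## 5 Concluding remarks

Some conclusions of Phu and Pho (2010) involve only one segment at a time, and these hold under (S) without loss. For example, their Proposition 3.2, applied to the segment joining two global minimizers, bounds the distance between them by $2\sqrt{2s/\lambda}$. Passing first to a global substitute can lose a factor $\sqrt n$. In Theorem 5.2(c), the segments confine all minimizers to a set of diameter $O(n^{-1/2})$, whereas every substitute has $\gamma^*$ larger than the radius of $D$.

The estimate in Theorem 4.4 is sharp for bounded $d$, by Theorem 3.2, and for $d$ of order $\sqrt n$, by Theorem 5.2. We have not determined whether it is sharp for all intermediate $d$. The proof establishes the existence of a substitute but gives no bound on the number of function values needed to find one. The exponents $1/200$ and $1/500$ have not been optimized.
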